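\documentclass{scrartcl}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[UKenglish]{babel}
\usepackage{amsmath,amsthm,amssymb,enumerate,hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\re}{Re}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}[proposition]{Corollary}
\newtheorem{theorem}[proposition]{Theorem}
\newtheorem{lemma}[proposition]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[proposition]{Remark}
\newtheorem{example}[proposition]{Example}

\title{On the regularity of the limit of alternating metric projections}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent\textbf{Abstract.} In a smooth and strictly convex finite dimensional Banach space, the alternating metric projections onto two linear subspaces converge to a continuous retraction onto their intersection. We ask how regular this retraction is. If both projections are Lipschitz, it is H\"older continuous, and in dimension at most four it is Lipschitz. Both statements are sharp. We give explicit subspaces for which the limit is expressed by Weierstrass's nowhere differentiable function, and this already happens for a real analytic, positively curved norm on~$\R^5$. The phenomenon is stable. For all $1<p<\infty$, $p\neq2$, and all $\beta\in(0,1]$, the retraction for two random subspaces of $\ell_p^{36}$ of suitable dimensions fails, with positive probability, to be $\beta$-H\"older at every point of an open cone. For $p\leq 7/6$ and large~$n$ it is, with positive probability, differentiable at no point of~$\ell_p^n$.\\[2mm]
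\noindent\textbf{Keywords.} Metric projection, alternating projection method, H\"older retraction, Weierstrass function, random subspaces of~$\ell_p^n$\\[2mm]
\noindent\textbf{Mathematics Subject Classifications (2020).} 41A65, 47J26, 46B20, 26A27
\end{abstract}

\section{Introduction}

Let $X$ be a real, finite dimensional, strictly convex and smooth Banach space. Every $x\in X$ has a unique nearest point $P_Mx$ in a given linear subspace~$M$. The resulting mapping $P_M$, which is usually nonlinear, is the \emph{metric projection} onto~$M$. For two subspaces $M$ and $N$, the alternating projection method applies $P_N$ and $P_M$ in turn. This article is about its limit
\[
  R_{M,N}x:=\lim_{k\to\infty}(P_MP_N)^kx,
\]
regarded as a function of the starting point.

In~\cite{vN}, J.~von Neumann identified this limit in Hilbert spaces as the orthogonal projection onto $M\cap N$. In~\cite{Stiles}, W.~Stiles proved that the limit exists in every space as above, but that from dimension three on only Euclidean spaces satisfy $R_{M,N}=P_{M\cap N}$ for all pairs. In~\cite{BL}, C.~Bargetz and F.~Luggin observed that the convergence is uniform on bounded sets, so that $R_{M,N}$ is a continuous retraction onto $M\cap N$. They studied when it agrees with $P_{M\cap N}$, in particular for random planes in~$\ell_p^3$. As far as we know, continuity is the only general regularity property of $R_{M,N}$ on record.

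There are reasons to expect more. By a theorem of R.~Holmes and B.~Kripke~\cite{HK}, see also~\cite{BFLX}, the metric projection onto any subspace of $\ell_p^n$, $1<p<\infty$, is Lipschitz, and hence differentiable almost everywhere. Moreover, S.~Chen, Y.~He and W.~Huang recently showed in~\cite{CHH} that for two cleanly intersecting smooth submanifolds of a Euclidean space, where the projections are nonlinear too, the limit induces a differentiable retraction. This suggests two questions.
\begin{enumerate}[(i)]
\item How much of the regularity of $P_M$ and $P_N$ does $R_{M,N}$ inherit? Is it Lipschitz, or at least differentiable somewhere, if $X=\ell_p^n$ or if the norm is very regular?
\item If regularity can be lost, does this happen only for exceptional pairs, or can it be observed for subspaces chosen at random?
\end{enumerate}

We answer both. Regularity is lost because the \emph{direction} of the steps can move chaotically while their \emph{length} decreases geometrically.

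In Section~2, we note that $R_{M,N}$ is H\"older continuous on bounded sets whenever $P_M$ and $P_N$ are Lipschitz, and that it is then Lipschitz if $\dim X\leq4$. We also derive a series for $R_{M,N}$ in~$\ell_p^n$.

In Section~3, we show that for every $0<a<1$ and every odd $b\geq3$ the Weierstrass function
\[
  W_{a,b}(\theta)=\sum_{k=0}^\infty a^k\cos(b^k\theta)
\]
is produced exactly by two explicit subspaces of codimension two in some~$\ell_p^n$. Passing to a quotient gives a nowhere differentiable retraction in a five-dimensional space with a real analytic, positively curved unit sphere.

In Section~4, we prove for every $p\neq2$ that the direction of the steps in $\ell_p^n$ can imitate any polynomial mapping to any accuracy, with $n$ independent of the accuracy.

In Section~5, we turn to random subspaces. Let $p\neq2$, $n\geq36$ and $0<\alpha<\beta\leq1$. With positive probability there is an open cone in $\ell_p^n$ on which $R_{M,N}$ is locally $\alpha$-H\"older but $\beta$-H\"older at no point. In particular, no H\"older exponent serves all pairs of subspaces of~$\ell_p^{36}$. For $p\leq7/6$ and large~$n$, the retraction is with positive probability nowhere differentiable on the whole space.

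\section{The limit retraction in finite dimensional spaces}

We abbreviate $R=R_{M,N}$. A mapping $f$ is \emph{$\beta$-H\"older at $x$} if $\|f(y)-f(x)\|=O(\|y-x\|^\beta)$ as $y\to x$. Our starting point is the following known result.

\begin{theorem}[\cite{Stiles}; Theorem~2.2 in~\cite{BL} and its proof]\label{thm:known}
  The mapping $R$ is a continuous retraction onto $M\cap N$ with $R(z+tx)=z+tRx$ for $z\in M\cap N$, $t\in\R$ and $x\in X$. There are $C>0$ and $0<\kappa<1$ such that $\|(P_MP_N)^kx-Rx\|\leq C\kappa^k\|x\|$ for all $x$ and~$k$.
\end{theorem}

\begin{proposition}\label{prop:holder}
  Suppose that $P_M$ and $P_N$ are Lipschitz. Then $R$ is H\"older continuous on bounded sets. If $\dim X\leq4$, it is Lipschitz.
\end{proposition}

\begin{proof}
  Let $L>1$ be a Lipschitz constant of $P_MP_N$ and define $\alpha$ by $(\kappa/L)^\alpha=\kappa$. For distinct $x,y$ of norm at most $1/2$, choose $k\geq0$ with $(\kappa/L)^{k+1}<\|x-y\|\leq(\kappa/L)^k$. Then
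  \[
    \|Rx-Ry\|\leq L^k\|x-y\|+C\kappa^k\leq(1+C)\kappa^k\leq\frac{1+C}{\kappa}\|x-y\|^\alpha,
  \]
  and the first claim follows by homogeneity.

  Let $\dim X\leq4$. If $M\cap N=\{0\}$, then $R=0$. Otherwise $M\cap N$ has codimension at most one in $M$ or in~$N$, and $R$ is linear on that subspace by Theorem~\ref{thm:known}. Since $R=RP_N=RP_MP_N$, it is Lipschitz.
\end{proof}

\begin{remark}\label{rem:curved}
  The hypothesis holds in $\ell_p^n$ by~\cite{HK,BFLX}. It also holds if the norm is \emph{positively curved}, by which we mean that $\|\cdot\|^2$ is $C^2$ with positive definite Hessian away from the origin. Indeed, the gradient $J$ of $\|\cdot\|^2$ is then Lipschitz and strongly monotone. For $r=x-P_Mx$ and $r'=x'-P_Mx'$, the functionals $Jr$ and $Jr'$ vanish on~$M$, so
  \[
    c\|r-r'\|^2\leq\langle Jr-Jr',r-r'\rangle=\langle Jr-Jr',x-x'\rangle\leq C\|r-r'\|\,\|x-x'\|.
  \]
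\end{remark}

From now on, $1<p<\infty$ and $q=p/(p-1)$. We set $\phi(t)=\sign(t)|t|^{q-1}$ and write $j$ for the duality mapping which applies $\phi$ to each entry of a vector. We describe subspaces of $\ell_p^n$ as
\[
  M=\ker A^\top,\qquad N=\ker B^\top
\]
with injective matrices $A\in\R^{n\times d_1}$ and $B\in\R^{n\times d_2}$. The mapping $G(u)=A^\top j(Au)$ is the gradient of the strictly convex and superlinear function $\|Au\|_q^q/q$, and hence a homeomorphism of~$\R^{d_1}$. The same applies to~$B$. Therefore the equations
\begin{equation}\label{eq:dual}
  B^\top j(Bv)=B^\top j(Au),\qquad A^\top j(Au')=A^\top j(Bv)
\end{equation}
determine $v$ and $u'$ uniquely from~$u$. They describe alternating Bregman projections between the annihilators of $M$ and~$N$; see~\cite{BM} for this duality. We put
\[
  Tu=u'\qquad\text{and}\qquad D(u)=j(Au)-j(Bv).
\]
These mappings are positively homogeneous of degrees $1$ and $q-1$, respectively.

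We call $(A,B)$ \emph{transversal} if the $d_1+d_2$ columns of $A$ and $B$ are linearly independent. In this case there is a linear mapping $S\colon\R^{d_1}\to N$ with $A^\top Sz=z$ for all~$z$.

\begin{lemma}\label{lem:series}
  Let $(A,B)$ be transversal. The series $\Phi(u)=\sum_{k\geq0}D(T^ku)$ converges for every~$u$, the mapping $\Psi=\Phi\circ G^{-1}$ is continuous and homogeneous, and $Rx=x-\Psi(A^\top x)$ for $x\in N$. Moreover,
  \begin{equation}\label{eq:transfer}
    R(x+Sz)=P_Nx+Sz-\Psi(A^\top P_Nx+z)\qquad\text{for all }x\in\ell_p^n,\ z\in\R^{d_1}.
  \end{equation}
\end{lemma}

\begin{proof}
  A point $y\in M$ equals $P_Mx$ if and only if $j^{-1}(x-y)$ annihilates~$M$, that is, $x-y\in j(\ran A)$; compare Lemma~4.1 in~\cite{BL}. Hence $P_Mx=x-j(Au)$ for $u=G^{-1}(A^\top x)$.

  Let $x\in N$ and $x'=x-D(u)=P_Mx+j(Bv)$. The first equation in~\eqref{eq:dual} gives $x'\in N$, and so $x'=P_NP_Mx$ by the same criterion. The second gives $A^\top x'=G(Tu)$. By induction,
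  \[
    (P_NP_M)^kx=x-\sum_{i<k}D(T^iu),
  \]
  and the left-hand side tends to~$Rx$. Every $u$ arises in this way, from $x=SG(u)$, and $\Psi(z)=Sz-RSz$ is continuous and homogeneous. Finally, \eqref{eq:transfer} follows from $R=RP_N$ and $P_N(x+Sz)=P_Nx+Sz$.
\end{proof}

By~\eqref{eq:transfer}, if $R$ is differentiable at~$x$, or $\beta$-H\"older at $x$ with $\beta\leq1$, then $\Psi$ has the same property at $A^\top P_Nx$. Conversely, since $P_N$ is Lipschitz, $R$ is $\alpha$-H\"older near $x$ whenever $\Psi$ is $\alpha$-H\"older near $A^\top P_Nx$.

\section{Weierstrass's function as a limit of alternating projections}

We identify $\R^2$ with~$\CC$. Fix an odd integer $b\geq3$, an integer $K>2b$ and a number $c>0$. We index the coordinates of $\R^K$ by $t\in\{2\pi/K,4\pi/K,\dots,2\pi\}$ and define $E_k\colon\CC\to\R^K$ by
\[
  E_ku=\big(\re(ue^{-\ii kt})\big)_t,\qquad\text{so that}\qquad E_k^\top f=\sum_tf_te^{\ii kt}.
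\]
In $\R^{2K}=\R^K\times\R^K$ we set
\begin{equation}\label{eq:AB}
  \begin{gathered}
  Au=(E_1u,\;cE_bu),\qquad Bv=(cE_bv,\;E_1v),\\
  \lambda=(1+c^q)\big((1+\cos t)_t,\;(1-\cos t)_t\big).
  \end{gathered}
\end{equation}
A nonzero trigonometric polynomial of degree at most $b$ has at most $2b$ zeros in a period. Looking at the first block, we see that $\lambda$ and the four columns of $A$ and $B$ are linearly independent. In particular, $(A,B)$ is transversal.

\begin{lemma}\label{lem:fourier}
  Let $q>2$. Write $\phi(\cos t)=\sum_{m\in\mathbb Z}\gamma_me^{\ii mt}$ and put $\gamma_m=0$ for $m\notin\mathbb Z$. Then
  \[
    \gamma_0=0,\qquad\gamma_1>0,\qquad\frac{\gamma_b}{\gamma_1}=\prod_{k=1}^{(b-1)/2}\frac{q-2k}{q+2k}.
  \]
  For $k\in\{0,1,b\}$, $l\in\{1,b\}$ and $u=re^{\ii\theta}$ we have
  \[
    \frac1KE_k^\top j(E_lu)\longrightarrow\gamma_{k/l}\,r^{q-1}e^{\ii k\theta/l}\qquad(K\to\infty)
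  \]
  in $C^1$ on compact subsets of~$\CC$. If $q$ is an even integer and $K>bq$, the two sides are equal.
\end{lemma}

\begin{proof}
  The function $g(t)=\phi(\cos t)$ is even, has the sign of $\cos t$ and satisfies $g(t+\pi)=-g(t)$. Hence $\gamma_0=0<\gamma_1$. Comparing coefficients in $g'(t)\cos t=-(q-1)g(t)\sin t$ gives $(q+m+1)\gamma_{m+2}=(q-m-1)\gamma_m$, and thus the product formula.

  The expression $K^{-1}E_k^\top j(E_lu)$ is a Riemann sum for the mean value over $t$ of
  \[
    \phi\big(\re(ue^{-\ii lt})\big)e^{\ii kt}=r^{q-1}\sum_m\gamma_me^{\ii m\theta}e^{\ii(k-ml)t}.
  \]
  This mean value is the stated limit. As $\phi$ is $C^1$, the derivatives with respect to $u$ converge as well. For even~$q$, only terms with $|m|\leq q-1$ occur. Then $|k-ml|\leq bq<K$, so the Riemann sum is exact.
\end{proof}

We will use G.~H.~Hardy's theorem~\cite{Hardy} that $W_{a,b}$ has a finite derivative at no point if $0<a<1$ and $ab\geq1$.

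\begin{theorem}\label{thm:weierstrass}
  Let $q>b$ be an even integer, let $K>bq$ and put
  \begin{equation}\label{eq:a}
    a=\frac{c}{1+c^q}\prod_{k=1}^{(b-1)/2}\frac{q-2k}{q+2k}.
  \end{equation}
  The subspaces $M,N\subset\ell_p^{2K}$ of codimension two given by~\eqref{eq:AB} satisfy
  \[
    \langle\lambda,\,x-R_{M,N}x\rangle=r\,W_{a,b}(\theta)\qquad\text{for }x\in N\text{ with }A^\top x=re^{\ii\theta}.
  \]
  If $ab\geq1$, the function $x\mapsto\langle\lambda,R_{M,N}x\rangle$, and hence $R_{M,N}$, is differentiable at no point of~$\ell_p^{2K}$.
\end{theorem}

\begin{proof}
  For $u=|u|e^{\ii\theta}$, Lemma~\ref{lem:fourier} gives
  \begin{equation}\label{eq:six}
    \begin{aligned}
      A^\top j(Au)=B^\top j(Bu)&=K(1+c^q)\gamma_1|u|^{q-1}e^{\ii\theta},\\
      B^\top j(Au)=A^\top j(Bu)&=Kc\,\gamma_b|u|^{q-1}e^{\ii b\theta},\\
      \langle\lambda,j(Au)\rangle=-\langle\lambda,j(Bu)\rangle&=K(1+c^q)\gamma_1|u|^{q-1}\cos\theta.
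    \end{aligned}
  \end{equation}
  Suppose that $G(u)=re^{\ii\theta}$. By the first two lines, the equations~\eqref{eq:dual} say that $G(v)=are^{\ii b\theta}$ and $G(Tu)=a^2re^{\ii b^2\theta}$. By the third line,
  \[
    \langle\lambda,D(u)\rangle=\re G(u)+\re G(v)=r\big(\cos\theta+a\cos(b\theta)\big).
  \]
  Summing along the orbit of $u$ yields $\langle\lambda,\Psi(re^{\ii\theta})\rangle=rW_{a,b}(\theta)$. By Lemma~\ref{lem:series}, this is the claimed formula.

  If $ab\geq1$, Hardy's theorem shows that $\langle\lambda,\Psi(\cdot)\rangle$ is differentiable at no point of $\CC\setminus\{0\}$. Being homogeneous and not linear, it is not differentiable at $0$ either. Now apply~\eqref{eq:transfer}.
\end{proof}

\begin{example}\label{ex:50}
  For $b=3$, $q=8$, $K=25$ and $c=3/4$ we obtain $a=0.409\ldots>1/3$, and thus a nowhere differentiable retraction in~$\ell_{8/7}^{50}$.

  For fixed $b$ and $c<1$, the number~\eqref{eq:a} tends to $c$ as $q\to\infty$. It is continuous in $c$ and tends to $0$ as $c\to0$. Hence every $W_{a,b}$ with $0<a<1$ and odd $b\geq3$ occurs for all large even~$q$.
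\end{example}

\begin{corollary}\label{cor:five}
  There is a positively curved norm on~$\R^5$, real analytic away from the origin, for which the retraction associated with two three-dimensional subspaces is nowhere differentiable. No positively curved norm in lower dimension admits a nowhere differentiable retraction~$R_{M,N}$.
\end{corollary}

\begin{proof}
  Take $b=3$, $q=8$, $K=25$ and $c=3/4$, and let $E=\ran A+\ran B+\R\lambda\subset\ell_q^{2K}$. This space has dimension five. Each of its nonzero elements vanishes in at most $2b$ of the first $K$ coordinates. Since $K>4b$, we have $\sum_if_i^{q-2}g_i^2>0$ for all nonzero $f,g\in E$. Thus $\|\cdot\|_q^q$ has positive definite Hessian on $E\setminus\{0\}$. So does $\|\cdot\|_q^2$, because the Hessians of all powers of a norm with exponent greater than one have the same kernel. By the analytic inverse function theorem, the Legendre transform of $\frac12\|\cdot\|_q^2$ on $E$ is real analytic with positive definite Hessian away from~$0$. Hence the norm of $X=E^*=\ell_p^{2K}/E^\perp$ is as required.

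  Let $\pi$ be the quotient map. As $E^\perp\subset M$, we have
  \[
    \|\pi x-\pi P_Mx\|\leq d(x,M)=d(\pi x,\pi M).
  \]
  Thus $P_{\pi M}\pi=\pi P_M$, and likewise for~$N$. It follows that $R_{\pi M,\pi N}\pi=\pi R_{M,N}$. Since $\lambda\in E$, differentiability of $R_{\pi M,\pi N}$ at $\pi x$ would imply that of $\langle\lambda,R_{M,N}(\cdot)\rangle$ at~$x$, contrary to Theorem~\ref{thm:weierstrass}.

  The last assertion follows from Proposition~\ref{prop:holder} and Remark~\ref{rem:curved}.
\end{proof}

\section{Imitation of polynomial mappings in $\ell_p^n$}

The construction above needs $p$ to be close to~$1$. In this section, $p\neq2$ is arbitrary. We fix integers $d,l\geq1$, a closed ball $Q\subset\R^d$ and a polynomial mapping $\tau_0\colon\R^d\to\R^d$ of degree at most~$l$. Let $m=\binom{d+l}{d}$ be the number of multi-indices $\nu\in\mathbb N_0^d$ with $|\nu|\leq l$.

The nonlinearity will come from a single scalar equation,
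\[
  \phi(y+1)+\phi(y-1)=2\phi(t).
\]
Its solution $y=\psi(t)$ is an increasing real analytic diffeomorphism from $(t_*,\infty)$ onto $(1,\infty)$, where $t_*=2^{(q-2)/(q-1)}$. The next lemma uses a standard device from the theory of approximation by neural networks, see~\cite{LLPS,Mhaskar}.

\begin{lemma}\label{lem:ridge}
  There are a point $t_0>t_*$ and linear mappings $\Lambda_\delta\colon\R^m\to\R^d$ such that
  \[
    Y_\delta(s):=\big(\psi(t_0+\delta\langle\nu,s\rangle)\big)_{|\nu|\leq l}
  \]
  satisfies $\Lambda_\delta Y_\delta\to\tau_0$ in $C^1(Q)$ as $\delta\to0$.
\end{lemma}

\begin{proof}
  Expanding $(1\pm1/y)^{q-1}$ shows that $\psi(t)-t\to0$ as $t\to\infty$. If $\psi$ were a polynomial, it would therefore be the identity, which forces $t_*=1$ and $q=2$. So every derivative of $\psi$ has only countably many zeros, and we can choose a point $t_0$ at which none of them vanishes. By Taylor expansion, the mixed differences
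  \[
    \delta^{-|\nu|}\sum_{\nu'\leq\nu}(-1)^{|\nu-\nu'|}\binom{\nu}{\nu'}\psi(t_0+\delta\langle\nu',s\rangle)
  \]
  converge in $C^1(Q)$ to $\psi^{(|\nu|)}(t_0)s^\nu$. These limits span the polynomials of degree at most~$l$.
\end{proof}

Recall that $j(Au)=x-P_Mx$. If we write $u=\xi\,(1,s)$ with $\xi>0$, then $s$ records the direction of this step.

\begin{theorem}\label{thm:imitation}
  Let $n\geq2(1+d+m)$, $0<a<1$ and $\varepsilon>0$. There are a vector $\lambda\in\R^n$ and a nonempty open set of transversal pairs $(A,B)\in\R^{n\times(1+d)}\times\R^{n\times(1+m)}$ with the following properties. For $s\in Q$, all entries of $A(1,s)$ are positive, and
  \[
    T(1,s)=\omega(s)\,(1,\tau(s)),\qquad\langle\lambda,D(1,s)\rangle=h(s),
  \]
  where $\omega>0$, $\tau$ and $D(1,\cdot)$ are smooth on $Q$ and
  \[
    \|\tau-\tau_0\|_{C^1(Q)}<\varepsilon,\qquad\|\omega^{q-1}-a\|_{C^1(Q)}<\varepsilon,\qquad\|h-s_1\|_{C^1(Q)}<\varepsilon.
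  \]
\end{theorem}

\begin{proof}
  \emph{Reductions.} It suffices to find one pair of injective matrices which satisfies the three estimates and for which $Au$, $Bv$ and $Au'$ have positive entries whenever $u=(1,s)$, $s\in Q$. Indeed, the derivative of $B^\top j(B\,\cdot)$ at $v$ is then the invertible matrix
  \[
    (q-1)B^\top\operatorname{diag}\big((Bv)_i^{q-2}\big)B,
  \]
  and similarly for $A$ at~$u'$. By the implicit function theorem, $v$ and $u'$ depend smoothly on $(s,A,B)$. So the positivity and the estimates persist in a neighbourhood of $(A,B)$, in which the transversal pairs form a dense open set.

  We write $u=(\xi,s)\in\R\times\R^d$, $v=(\eta,y)\in\R\times\R^m$ and $u'=(\xi',s')$. A \emph{row $(f,g)$ of weight~$\mu$}, where $f$ and $g$ are linear forms, stands for the row $\mu^{1/q}f$ of $A$ together with the corresponding row $\mu^{1/q}g$ of~$B$. In this notation, \eqref{eq:dual} reads
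  \begin{equation}\label{eq:rows}
    \sum\mu\big[\phi(g(v))-\phi(f(u))\big]\,g=0,\qquad\sum\mu\big[\phi(f(u'))-\phi(g(v))\big]\,f=0,
  \end{equation}
  with sums over all rows. Splitting a row into copies which share its weight does not alter these equations. We may therefore assume that $n=2(1+d+m)$.

  \emph{The rows.} Put $c=a^{1/(2q-2)}$, so that $\phi(c)=\sqrt a$. By continuity there is $\vartheta\in(0,1)$ with
  \[
    \vartheta+\vartheta^{q-1}=\sqrt a\,(1+\vartheta^q).
  \]
  Fix a small $\delta>0$ and let $L_1,\dots,L_d$ be the components of $\sqrt a\,\Lambda_\delta$. For a parameter $\rho>0$, which will tend to zero, put $\zeta=\rho^{2/(2-q)}$. Choose $e_1,e_2\in(0,\rho]$ with $e_1=\zeta^{q-1}e_2$, and put $\mu_1=1/(\rho e_1^2)$. Then
  \begin{equation}\label{eq:scales}
    \mu_1e_1^2=\rho^{-1}\qquad\text{and}\qquad\mu_1\zeta e_1e_2=\rho^{-1}\zeta^{2-q}=\rho.
  \end{equation}
  We use the following rows, where the two signs in a row agree and $\mu_0$ is still to be chosen:
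  \[
    \begin{array}{c|c|c|c|l}
      \text{type}&f(u)&g(v)&\text{weight}&\\\hline
      \text{I}&\xi&\vartheta\eta&\mu_0&\\
      \text{I}&\vartheta\xi&\eta&\mu_0&\\
      \text{II}&c\,(t_0\xi+\delta\langle\nu,s\rangle)&y_\nu\pm\eta&1&|\nu|\leq l\\
      \text{III}&\xi\pm e_1s_i&\zeta\,(\eta\pm e_2L_iy)&\mu_1&1\leq i\leq d
    \end{array}
  \]
  These are $2+2m+2d$ rows, and both matrices are injective. Type~I prescribes the rate of decay, type~II computes $Y_\delta(s)$ in the first half-step, and type~III applies $\Lambda_\delta$ in the second. The point of~\eqref{eq:scales}, which requires $q\neq2$, is that type~III is negligible in the first half-step and dominates type~II in the second.

  \emph{The limit $\rho\to0$.} Let $\xi=1$ and $s\in Q$. We claim that, for a suitable choice of $\mu_0=\mu_0(\rho)$, the solution of~\eqref{eq:rows} converges in $C^1(Q)$ to
  \begin{equation}\label{eq:limit}
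    \eta=c,\qquad y=c\,Y_\delta(s),\qquad\xi'=c^2,\qquad s'=c^2\Lambda_\delta Y_\delta(s).
  \end{equation}
  Since $\psi>1$ and $\Lambda_\delta Y_\delta$ stays bounded as $\delta\to0$, we may take $\delta$ so small that $f(u)$, $g(v)$ and $f(u')$ are positive along~\eqref{eq:limit} for all rows of types I and~II. Fix a compact neighbourhood of the graph of~\eqref{eq:limit} on which this remains true. For small $\rho$ it holds there for type~III as well. All limits below are taken in $C^1$ on this neighbourhood.

  Put $\Delta(x,w,e)=\big(\phi(x+ew)-\phi(x-ew)\big)/e$. For $x>0$ this function extends smoothly to $e=0$, with value $2(q-1)x^{q-2}w$. Hence
  \[
    H_i(u,v):=\Delta(\xi,s_i,e_1)-\Delta(\eta,L_iy,e_2)\longrightarrow2(q-1)\big(\xi^{q-2}s_i-\eta^{q-2}L_iy\big).
  \]
  By $e_1=\zeta^{q-1}e_2$ and~\eqref{eq:scales}, the rows of type~III contribute
  \[
    -\rho\sum_iH_i(u,v)L_i\qquad\text{and}\qquad\rho^{-1}H_i(u',v)
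  \]
  to the $y$-part of the first equation in~\eqref{eq:rows} and to the $s_i$-component of the second, respectively. Type~I does not contribute to these components, and the contribution of type~II does not depend on~$\rho$.

  Multiply the $s_i$-components by~$\rho$. Divide the $\eta$-component of the first equation and the $\xi$-component of the second by~$\mu_0$, and choose $\mu_0(\rho)$ so large that the contributions of types II and~III to these two components tend to zero. Up to positive constant factors, the rescaled system converges to
  \begin{align*}
    \phi(\eta)-\sqrt a&=0,\\
    \phi(y_\nu+\eta)+\phi(y_\nu-\eta)-2\phi\big(c\,(t_0+\delta\langle\nu,s\rangle)\big)&=0,\\
    \phi(\xi')-\sqrt a\,\phi(\eta)&=0,\\
    (\xi')^{q-2}s_i'-\eta^{q-2}L_iy&=0.
  \end{align*}
  This system is solved by~\eqref{eq:limit}, and its Jacobian with respect to $(\eta,y,\xi',s')$ is triangular with positive diagonal. By the implicit function theorem and the compactness of~$Q$, the system~\eqref{eq:rows} has, for small~$\rho$, a solution which tends to~\eqref{eq:limit} in $C^1(Q)$. As solutions of~\eqref{eq:dual} are unique, the claim follows. In particular, the required positivity holds, $\omega^{q-1}\to a$ and $\tau\to\Lambda_\delta Y_\delta$.

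  \emph{The vector $\lambda$.} The two entries of $D(1,s)$ which belong to a multi-index $\nu$ differ by $\phi(y_\nu+\eta)-\phi(y_\nu-\eta)$. As $\rho\to0$, this tends to $\chi(t_0+\delta\langle\nu,s\rangle)$, where
  \[
    \chi=\sqrt a\,\big((\psi+1)^{q-1}-(\psi-1)^{q-1}\big).
  \]
  We have $\chi'(t_0)\neq0$ because $q\neq2$. Using $\nu=(1,0,\dots,0)$ and $\nu=0$, we find a vector~$\lambda$, independent of~$\rho$, for which
  \[
    h(s)\longrightarrow\frac{\chi(t_0+\delta s_1)-\chi(t_0)}{\delta\chi'(t_0)}.
  \]
  The right-hand side tends to $s_1$ in $C^1(Q)$ as $\delta\to0$. By Lemma~\ref{lem:ridge}, all three estimates hold if we choose first $\delta$ and then $\rho$ small enough.
\end{proof}

\section{The limit retraction for random subspaces of $\ell_p^n$}

By a \emph{random subspace of codimension~$k$} we mean the Euclidean orthogonal complement of $k$ independent standard Gaussian vectors. For planes in $\R^3$ this is the model of~\cite{BL}. If $M$ and $N$ are chosen independently, every nonempty open set of pairs $(A,B)$ has positive probability.

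We need to know that the roughness of a Weierstrass function survives perturbations of the underlying dynamics. Arguments of this kind are familiar from the theory of invariant graphs, see~\cite{KMY,HNW}. We give a complete proof of the version we use.

\begin{lemma}\label{lem:stable}
  Let $b\geq2$ be an integer, let $0<\alpha<\beta\leq1$ and let $b^{-\beta}<a<b^{-\alpha}$. Let $h_0$ be a $2\pi$-periodic $C^1$ function such that $W_0(\theta)=\sum_{k\geq0}a^kh_0(b^k\theta)$ is not Lipschitz. Then there is $\varepsilon>0$ with the following property.

  Let $I\ni0$ be a compact interval, possibly $\{0\}$, and let $Z=(\R/2\pi\mathbb Z)\times I$. Let $\tau\colon Z\to Z$ and $w\colon Z\to\R$ be $\varepsilon$-close in $C^1$ to $(\theta,t)\mapsto(b\theta,0)$ and to the constant~$a$, respectively. Let $h\in C^1(Z)$ and let $W$ be a bounded function with
  \[
    W=h+w\cdot(W\circ\tau).
  \]
  \begin{enumerate}[(i)]
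  \item The function $W$ is $\alpha$-H\"older on~$Z$.
  \item If $h$ is $\varepsilon$-close in $C^1$ to $(\theta,t)\mapsto h_0(\theta)$, then $W$ is $\beta$-H\"older at no point of~$Z$.
  \end{enumerate}
\end{lemma}

\begin{proof}
  We lift everything to the strip $\R\times I$ with the maximum norm. Choose $a_-<a<a_+<1$ and $1<b_-<b<b_+$ with
  \[
    a_+b_+^\alpha<1<a_-b_-^\beta.
  \]
  Call a curve \emph{flat} if it is the graph of a $C^1$ function of $\theta$ with slope at most one in absolute value. For small~$\varepsilon$ we have $a_-\leq w\leq a_+$, and $\tau$ is $b_+$-Lipschitz. The derivative of $\tau$ sends a vector $(1,\sigma)$ with $|\sigma|\leq1$ to $(b,0)+O(\varepsilon)$. So we may also assume that $\tau$ maps flat curves to flat curves and stretches distances on them by a factor of at least~$b_-$. The functional equation gives
  \begin{equation}\label{eq:osc}
    \big|W(z)-W(z')-w(z)\big(W(\tau z)-W(\tau z')\big)\big|\leq C|z-z'|
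  \end{equation}
  for any $C\geq\operatorname{Lip}(h)+\operatorname{Lip}(w)\|W\|_\infty$, and $\|W\|_\infty\leq\|h\|_\infty/(1-a_+)$.

  (i) Let $b_+^{-k-1}<|z-z'|\leq b_+^{-k}$. Iterating~\eqref{eq:osc} and using $a_+b_+>1$, we obtain
  \[
    |W(z)-W(z')|\leq C|z-z'|\sum_{i<k}(a_+b_+)^i+2\|W\|_\infty a_+^k=O(a_+^k)=O(|z-z'|^\alpha).
  \]

  (ii) Now $C$ can be fixed independently of $\varepsilon$ and~$I$. Put $C_1=C/(a_-b_--1)$. Since $W_0$ is not Lipschitz, there are $\theta_1$ and $\theta_2=\theta_1+\ell$, with $0<\ell\leq2\pi$, such that $|W_0(\theta_1)-W_0(\theta_2)|>(C_1+1)\ell$. The series
  \[
    W(z)=\sum_{k\geq0}w(z)w(\tau z)\cdots w(\tau^{k-1}z)\,h(\tau^kz)
  \]
  has a geometric majorant, and its $k$th term tends uniformly to $a^kh_0(b^k\theta)$ as $\varepsilon\to0$. Hence, for small~$\varepsilon$,
  \[
    |W(\theta_1,t_1)-W(\theta_2,t_2)|\geq(C_1+1)\ell\qquad\text{for all }t_1,t_2\in I.
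  \]

  Fix $z_0$ and~$k$. The horizontal segment of length $4\pi b_-^{-k}$ starting at $z_0$ is mapped by $\tau^k$ onto a flat curve over an interval of length at least~$4\pi$. It therefore contains points $z,z'$ whose images have first coordinates $\theta_1+2\pi n_0$ and $\theta_2+2\pi n_0$ for some integer~$n_0$. For $i\leq k$ we have $|\tau^iz-\tau^iz'|\leq\ell b_-^{i-k}$, so~\eqref{eq:osc} yields
  \[
    |W(z)-W(z')|\geq a_-^k(C_1+1)\ell-C\ell\sum_{i<k}a_-^ib_-^{i-k}\geq a_-^k\ell.
  \]
  If $W$ were $\beta$-H\"older at~$z_0$, the left-hand side would be $O(b_-^{-\beta k})$. This contradicts $a_-b_-^\beta>1$.
\end{proof}

\begin{theorem}\label{thm:random}
  Let $1<p<\infty$, $p\neq2$, $n\geq36$ and $0<\alpha<\beta\leq1$. Let $M$ and $N$ be independent random subspaces of $\ell_p^n$ of codimensions $3$ and~$16$. With positive probability there is a nonempty open cone $U\subset\ell_p^n$ such that $R_{M,N}$ is locally $\alpha$-H\"older on $U$ and $\beta$-H\"older at no point of~$U$.
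\end{theorem}

\begin{proof}
  Put $b=2$, $a=2^{-(\alpha+\beta)/2}$ and $h_0=\cos$. By Hardy's theorem, $W_0=W_{a,2}$ is not Lipschitz. Let $\varepsilon$ be given by Lemma~\ref{lem:stable}. On $\CC=\R^2$ we consider the polynomial mapping
  \[
    \tau_0(s)=s^2(2-|s|^2)
  \]
  of degree four. In the coordinates $s=(1+t)e^{\ii\theta}$ it is $(\theta,t)\mapsto(2\theta,-t^2(2+t)^2)$, and $s_1=(1+t)\cos\theta$. On a sufficiently thin annulus $Z=\{|t|\leq t_1\}$, these are $\varepsilon/2$-close in $C^1$ to $(2\theta,0)$ and $\cos\theta$, and $\tau_0$ maps $Z$ into its interior.

  We apply Theorem~\ref{thm:imitation} with $d=2$, $l=4$, $m=15$, a ball $Q\supset Z$ and a sufficiently small error. This gives a nonempty open set of transversal pairs $(A,B)$ for which $\tau(Z)\subset Z$ and $\tau$, $w=\omega^{q-1}$ and $h$ satisfy the hypotheses of Lemma~\ref{lem:stable}. Fix such a pair. Since $\Phi=D+\Phi\circ T$ and $\Phi$ is positively homogeneous of degree $q-1$, the continuous mapping $\Phi(1,\cdot)$ satisfies
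  \[
    \Phi(1,s)=D(1,s)+w(s)\,\Phi(1,\tau(s))\qquad\text{for }s\in Z.
  \]
  By part~(i) of the lemma, each of its coordinates is $\alpha$-H\"older on~$Z$. By part~(ii), the function $\langle\lambda,\Phi(1,\cdot)\rangle$ is $\beta$-H\"older at no point of~$Z$. Hence $\Phi$ is locally $\alpha$-H\"older and nowhere $\beta$-H\"older on the open cone
  \[
    \Omega=\{\xi\,(1,s)\colon\xi>0,\ s\in\operatorname{int}Z\}.
  \]
  For $u\in\Omega$ the entries of $Au$ are positive, so $G$ is a diffeomorphism of $\Omega$ onto $G(\Omega)$. Thus $\Psi$ has the same two properties on $G(\Omega)$. By~\eqref{eq:transfer}, the claim holds for $U=\{x\colon A^\top P_Nx\in G(\Omega)\}$, which is an open cone containing $SG(\Omega)$.
\end{proof}

For $p$ close to~$1$ we can perturb the example of Section~3 instead and obtain a conclusion on the whole space.

\begin{theorem}\label{thm:global}
  Let $1<p\leq7/6$ and let $n$ be sufficiently large, depending on~$p$. For independent random subspaces $M,N\subset\ell_p^n$ of codimension two, the retraction $R_{M,N}$ is with positive probability differentiable at no point of~$\ell_p^n$.
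\end{theorem}

\begin{proof}
  We have $q\geq7$. For $b=3$ and $c=3/4$, the number~\eqref{eq:a} satisfies
  \[
    1>a=\frac{q-2}{q+2}\cdot\frac{c}{1+c^q}\geq\frac59\cdot\frac{3/4}{1+(3/4)^7}>\frac13.
  \]
  Define $A$, $B$ and $\lambda$ by~\eqref{eq:AB} with $K=\lfloor n/2\rfloor$, adding a zero row if $n$ is odd. By Lemma~\ref{lem:fourier}, the identities~\eqref{eq:six}, divided by~$K$, hold up to errors which tend to zero in $C^1$ on the unit circle as $K\to\infty$. Since $j$ is $C^1$, for each large $K$ the errors remain small for all pairs in some neighbourhood of $(A,B)$. We take this neighbourhood to consist of transversal pairs, and fix one of them.

  The mappings $K^{-1}A^\top j(A\,\cdot)$ and $K^{-1}B^\top j(B\,\cdot)$ then have the form
  \[
    re^{\ii\theta}\mapsto r^{q-1}g(\theta)e^{\ii\sigma(\theta)},
  \]
  where $g$ is $C^1$-close to the constant $(1+c^q)\gamma_1$ and $\sigma$ is $C^1$-close to the identity. So they are diffeomorphisms of $\CC\setminus\{0\}$, and $\sigma^{-1}$ is $C^1$-close to the identity too. Solving~\eqref{eq:dual} as in the proof of Theorem~\ref{thm:weierstrass}, we obtain $T(e^{\ii\theta})=\omega(\theta)e^{\ii\tau(\theta)}$, where
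  \[
    \tau(\theta),\qquad w(\theta)=\omega(\theta)^{q-1},\qquad h(\theta)=\frac{\langle\lambda,D(e^{\ii\theta})\rangle}{K(1+c^q)\gamma_1}
  \]
  are as close as we wish in $C^1$ to $9\theta$, $a^2$ and $h_0(\theta)=\cos\theta+a\cos3\theta$, respectively.

  We apply Lemma~\ref{lem:stable} with $9$ and $a^2$ in place of $b$ and~$a$, with $\beta=1$, a small $\alpha$ and $I=\{0\}$. Here $W_0=W_{a,3}$, which is not Lipschitz. It follows that $\theta\mapsto\langle\lambda,\Phi(e^{\ii\theta})\rangle$ is nowhere differentiable. Hence $\Phi$ and $\Psi$ are differentiable at no point of $\CC\setminus\{0\}$. As $\Psi$ is homogeneous and not linear, it is not differentiable at $0$ either, and~\eqref{eq:transfer} completes the proof.
\end{proof}

\begin{remark}
  Since $P_{M\cap N}$ is Lipschitz, the closed set on which it agrees with $R_{M,N}$ has no interior point in the cone $U$ of Theorem~\ref{thm:random}. In the situation of Theorem~\ref{thm:global} it is nowhere dense. This contrasts with the example in Section~2 of~\cite{BL}, where that set has nonempty interior without being the whole space.
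\end{remark}

\begin{remark}
  For $p>7/6$, $p\neq2$, we have proved roughness only on an open cone, and we leave open whether nowhere differentiability on all of $\ell_p^n$ occurs for every such~$p$. The cone can, however, be made as large in measure as we like. In the $\ell_p$-sum of $k$ copies of a pair from Theorem~\ref{thm:random}, the projections act block by block. The retraction therefore fails to be $\beta$-H\"older at every point which has at least one block in~$U$. If $U$ has Gaussian measure $\mu>0$, the remaining points have Gaussian measure $(1-\mu)^k$.
\end{remark}

\begin{thebibliography}{99}

\bibitem{BL} C.~Bargetz and F.~Luggin, \emph{Observations on the metric projection in finite dimensional Banach spaces}, arXiv:2305.19908 (2023).

\bibitem{BM} C.~Bargetz and E.~Medjic, \emph{On the rate of convergence of iterated Bregman projections and of the alternating algorithm}, arXiv:1905.00605 (2019).

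\bibitem{BFLX} H.~Berens, M.~Finzel, W.~Li and Y.~Xu, \emph{Hoffman's error bounds and uniform Lipschitz continuity of best $l_p$-approximations}, J. Math. Anal. Appl. \textbf{213} (1997), 183--201.

\bibitem{CHH} S.~Chen, Y.~He and W.~Huang, \emph{Retractions by alternating projections}, arXiv:2605.17384 (2026).

\bibitem{HNW} D.~Hadjiloucas, M.~Nicol and C.~Walkden, \emph{Regularity of invariant graphs over hyperbolic systems}, Ergodic Theory Dynam. Systems \textbf{22} (2002), 469--482.

\bibitem{Hardy} G.~H.~Hardy, \emph{Weierstrass's non-differentiable function}, Trans. Amer. Math. Soc. \textbf{17} (1916), 301--325.

\bibitem{HK} R.~Holmes and B.~Kripke, \emph{Smoothness of approximation}, Michigan Math. J. \textbf{15} (1968), 225--248.

\bibitem{KMY} J.~L.~Kaplan, J.~Mallet-Paret and J.~A.~Yorke, \emph{The Lyapunov dimension of a nowhere differentiable attracting torus}, Ergodic Theory Dynam. Systems \textbf{4} (1984), 261--281.

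\bibitem{LLPS} M.~Leshno, V.~Ya.~Lin, A.~Pinkus and S.~Schocken, \emph{Multilayer feedforward networks with a nonpolynomial activation function can approximate any function}, Neural Networks \textbf{6} (1993), 861--867.

\bibitem{Mhaskar} H.~N.~Mhaskar, \emph{Neural networks for optimal approximation of smooth and analytic functions}, Neural Comput. \textbf{8} (1996), 164--177.

\bibitem{vN} J.~von Neumann, \emph{On rings of operators. Reduction theory}, Ann. of Math. (2) \textbf{50} (1949), 401--485.

\bibitem{Stiles} W.~J.~Stiles, \emph{Closest-point maps and their products}, Nieuw Arch. Wisk. (3) \textbf{13} (1965), 19--29.

\end{thebibliography}

\end{document}
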